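# Exact Comparisons in Sine and Sigmoid Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recurrent network with threshold neurons compares real numbers exactly. To simulate it, one needs to know how small a nonzero value can be. We give such a bound for networks with rational weights and sine, tangent, or logistic neurons, for almost every gain $\lambda$ of these neurons. No unproven hypothesis is used.

The main result is a separation theorem for nested exponentials. Fix $\lambda$ outside a set of Hausdorff dimension zero. Then a nonzero number obtained by $s$ field operations and applications of $x\mapsto e^{\lambda x}$, with intermediate magnitudes controlled by $H$, has modulus at least $H^{-2^{O(s^3)}}$.

It follows that exponential precision suffices for these networks. In polynomial time, sine and tangent networks with division accept only languages in PSPACE relative to the digits of the gain. For a dense set of polynomial-time computable gains they accept exactly PSPACE. For almost every gain, the logistic sigmoid adds nothing to arithmetic networks beyond polynomial advice. In contrast, we construct an efficiently computable analytic sigmoid for which thresholds raise the power from P to at least EXP.

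## 1 Introduction

A model of real computation can be compared with digital computers once we know how many digits of its numbers matter. For Lipschitz models this is a question of error propagation. For models with exact tests it is a question of number theory, since a test may be applied to a quantity that is extremely small and yet not zero.

We consider networks with a fixed number of neurons, updated by
$$x_i(t+1)=\phi_i\big(\nu_i(x(t),u(t))\big).$$
Here $u$ is the input stream, $\nu_i$ is the net function, and $\phi_i$ is the activation. Weights are rational throughout this paper. With polynomial net functions and the ramp $\sigma(x)=\min(1,\max(0,x))$, linear precision suffices and polynomial time gives exactly P [17, 18].

Gavaldà and Siegelmann [7] added the threshold $\sigma_H$, which is 1 for $x\ge0$ and 0 otherwise. They called the result *arithmetic networks*, and showed that exponential precision suffices for them. With division and the fractional part the power becomes exactly PSPACE. They announced the same equivalence for the sine and the tangent, but for these two functions their arguments concern the lower bound only.

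The upper bound faces a real obstacle. The states of a sine network are numbers such as $\sin(1/\sin 1)$, nested to a depth that grows with the input. The same obstacle appears as soon as a threshold is combined with the standard sigmoid $\ell(x)=1/(1+e^{-x})$.

Schanuel's conjecture makes equality of such numbers decidable [13, 15]. (A recent preprint [19] reports that it has been proved; we do not rely on this.) That statement is qualitative, however, and the resulting algorithms come with no resource bound. Quantitative statements have been proposed under the names of *uniformity* and *witness* conjectures, and their strongest forms are false [9, 16]. To our knowledge, no usable separation bound was known for arbitrary nesting, in any base.

We obtain one by using a parameter already present in neural models. The activation $f$ with *gain* $\lambda$ is $f_\lambda(x)=f(\lambda x)$. For the logistic function the gain is the inverse temperature, and for the sine it is the frequency. The gain is fixed first, and our bounds then hold for all networks, inputs, and running times. Nothing else is perturbed, so identities such as $\sin_\lambda^2x+\cos_\lambda^2x=1$ remain exact and a network may test them.

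In Section 3 we prove the separation theorem for all gains outside a set of Hausdorff dimension zero. In Section 4 we derive the missing upper bound for periodic networks, and construct polynomial-time computable gains for which their power is exactly PSPACE. In Section 5 we show that, for almost every gain, logistic neurons can be removed from an arithmetic network at the cost of polynomial advice. Section 6 shows that analyticity alone does not give such limits. We do not decide whether the particular gain $\lambda=1$ is exceptional.

The closest earlier work is that of Bays, Kirby, and Wilkie [3], who derive a Schanuel property for generic powers from Ax's theorem [2]. Jones and Servi [11] obtain decidability for generic power functions, and construct a computable generic exponent. The idea of a generic parameter comes from these papers, which give no precision bounds. The passage from a large derivative to a small exceptional set is standard in metric Diophantine approximation; see, for example, [12]. Our new step is to enclose the true computation in a semialgebraic set of singly exponential size on which no false identity can occur (Lemmas 3.3 and 3.4).

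## 2 Preliminaries: Models and Tools

### 2.1 Networks and Register Machines

We use the input and output conventions of [7]. A family of networks is specified by its net functions and its activations. A network must never divide by zero or evaluate a function at a pole. The following are the classes of languages accepted in polynomial time.

| Class | Net functions | Activations |
|---|---|---|
| ARITH | $\mathbb Q$-polynomials | $\sigma,\sigma_H$ |
| SIG$(\lambda)$ | $\mathbb Q$-polynomials | $\sigma,\sigma_H,\ell_\lambda,\tanh_\lambda,\sin_\lambda$ |
| TRIG$(\lambda)$ | $\mathbb Q$-polynomials, division | $\sigma,\sigma_H,\sin_\lambda,\cos_\lambda,\tan_\lambda$ |

A rational factor in the gain can be absorbed in the weights, so we assume $\lambda\in[1,2]$. We write PSPACE$^\lambda$ for polynomial space with an oracle that returns the $j$th binary digit of $\lambda$, where $j$ is written in binary within the space bound. A real number is *polynomial-time computable* if its first $n$ digits can be produced in time polynomial in $n$.

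A *register machine* is a Turing machine with a constant number of real registers, on which it performs field operations and sign tests at unit cost. Register machines and arithmetic networks are polynomially equivalent [7, Section 3]. A network runs the discrete control as in [18], and keeps each register as $(p-p')/q$ with $p,p',q\in[0,1]$. Field operations and tests on such triples need only polynomials and thresholds. If division is available, the quotient can also be passed to an activation.

By [1], ARITH $\subseteq \mathrm P^{\mathrm{PosSLP}}\subseteq$ CH. Here PosSLP is the sign problem for integers given by straight-line programs, and CH is the counting hierarchy.

The arithmetic-geometric mean algorithms of Brent [5] use a fixed number of variables. With square roots computed by Newton's method, they give the following fact, which is used in a similar way in [1].

**Proposition 2.1** [5] Fix a bounded interval. Given $x$ in it and an integer $q\geq 1$, a register machine can compute $\pi$, $e^x$, $\sin x$, and $\cos x$ with error at most $2^{-2^q}$ in time polynomial in $q$.

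### 2.2 Three Known Theorems

**Theorem 2.2** (Ax [2]) Let $u_1,\dots,u_r$, with $r\ge1$, be holomorphic germs in one variable that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(u_1,\dots,u_r,e^{u_1},\dots,e^{u_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

**Theorem 2.3** (Gabrielov [6, Theorem 3]) Let $\xi$ be a polynomial vector field on $\mathbb C^n$ of degree at most $q$, where $q\geq1$, and let $\xi(z)\ne0$. Let $P$ be a polynomial of degree at most $p$, where $p\ge n-1$. On the trajectory through $z$, either $P$ vanishes identically or its order of vanishing at $z$ is at most
$$2^{2n-1}\sum_{k=1}^n\big(p+(k-1)(q-1)\big)^{2n}.$$

**Theorem 2.4** (Jeronimo, Perrucci, and Tsigaridas [10, Theorem 1]) Let $K\subseteq\mathbb R^n$, with $n\ge2$, be defined by $m$ polynomial equations and non-strict inequalities. Suppose that these polynomials and a further polynomial $\Phi$ have degree at most an even number $d$, and integer coefficients of modulus at most $B$. If the minimum of $\Phi$ on a compact connected component of $K$ is nonzero, then its modulus is at least
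$$\big(2^{4-n/2}\max(B,2n+2m)\,d^n\big)^{-n2^nd^n}.$$

## 3 The Separation Theorem

A *program* $\Pi$ of length $s$ computes complex values $v_1,\dots,v_s$. Each $v_j$ is given by an instruction of one of the forms
$$\gamma,\qquad v_a+v_b,\qquad v_av_b,\qquad 1/v_a,\qquad e^{\lambda v_a},$$
where $\gamma\in\mathbb Z[i]$ and $a,b<j$. The output is $v_s$. Note that $\lambda$ enters only through the exponential instructions.

The program is *defined* at $\lambda$ if it does not divide by zero there. It is *null* if its output is zero at every $\lambda\in[1,2]$ where it is defined. For an integer $H\ge2$, it is *$H$-bounded* at $\lambda$ if it is defined there, all its values have modulus at most $H$, and the values of its exponential instructions have modulus at least $1/H$.

**Theorem 3.1** There are a constant $c_0$ and a set $E\subset[1,2]$ of Hausdorff dimension zero with the following property. For each $\lambda\in[1,2]\setminus E$ there is an integer $C$ such that every non-null program of length $s$ that is $H$-bounded at $\lambda$ satisfies
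$$|v_s(\lambda)|\ \ge\ H^{-C\,2^{c_0s^3}}.$$

We outline the argument before giving it. As functions of $\lambda$, the values of a program solve a polynomial differential equation. The derivatives of the output are therefore polynomials in these values. We want to use Theorem 2.4 to show that they cannot all be small.

The difficulty is that the equation has other solutions, in which each exponential is multiplied by an arbitrary constant. The output may vanish identically on one of those. We show that exponentially many polynomial inequalities, all satisfied by the true computation, exclude every such solution. Some derivative of the output is then large, so the output is small for very few gains.

### 3.1 Identities Are Rigid

Fix a program $\Pi$ of length $s$. On $\mathbb C^{s+1}$, with coordinates $\lambda,V_1,\dots,V_s$, define
$$\xi=\frac{\partial}{\partial\lambda}+\sum_j\xi_j\frac{\partial}{\partial V_j}.$$
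For the five kinds of instruction, $\xi_j$ is respectively
$$0,\qquad \xi_a+\xi_b,\qquad V_a\xi_b+V_b\xi_a,\qquad -V_j^2\xi_a,\qquad V_j(V_a+\lambda\xi_a).$$
Each $\xi_j$ is an integer polynomial of degree at most $2s$, and the moduli of its coefficients sum to at most $2^s$. Trajectories of $\xi$ are parametrized by $\lambda$.

Let $y_1,\dots,y_k$ be the coordinates belonging to the exponential instructions, in order, and let $x_1,\dots,x_k$ be their arguments. For $m\in\mathbb Z^k$ write $y^m=\prod y_l^{m_l}$ and $m\cdot x=\sum m_lx_l$.

A point is *admissible* if it satisfies all the non-exponential instructions and every $y_l$ is nonzero. Along any trajectory, the residuals of constant, sum, and product instructions do not change. The residual $\rho=V_jV_a-1$ of a reciprocal satisfies $\rho'=-V_j\xi_a\rho$. Also, each $y_le^{-\lambda x_l}$ is constant. Hence a trajectory through an admissible point stays admissible, and a trajectory that starts on the true computation follows it.

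Now treat the exponential values as indeterminates $Y_1,\dots,Y_k$, and run the other instructions on fractions without cancellation. This represents each $v_j$ as a quotient of polynomials of degree at most $2^s$. By induction, at every admissible point the denominators are nonzero and the quotients give the correct coordinates. In particular $x_l=P_l(y)/Q_l(y)$, where $P_l$ and $Q_l$ involve only $Y_1,\dots,Y_{l-1}$.

**Lemma 3.2** Consider the germ of a trajectory through an admissible point, and let
$$\Lambda=\{m\in\mathbb Z^k:\ m\cdot x\text{ vanishes identically on it}\}.$$

1. If $\lambda\,(m\cdot x)$ is constant on the trajectory, then $m\in\Lambda$.
2. Monomials $y^a$ whose exponents lie in distinct cosets of $\Lambda$ are linearly independent over $\mathbb C$ as functions on the trajectory.

*Proof.* Let $\Lambda'$ consist of the $m$ for which $\lambda(m\cdot x)$ is constant. The group $\mathbb Z^k/\Lambda'$ is torsion-free, so we can choose $m^{(1)},\dots,m^{(r)}$ representing a basis of it. The functions $u_i=\lambda(m^{(i)}\cdot x)$ are linearly independent over $\mathbb Q$ modulo constants, and $w_i=y^{m^{(i)}}$ is a nonzero constant multiple of $e^{u_i}$.

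Each $y^a$ is a nonzero constant times a Laurent monomial in $w$, and distinct cosets of $\Lambda'$ give distinct monomials. Thus every $x_l$ belongs to $\mathbb C(w)$, and $\mathbb C(\lambda,w)$ contains all the $u_i$ and $e^{u_i}$. By Theorem 2.2, the functions $\lambda,w_1,\dots,w_r$ are algebraically independent. This is also true when $r=0$.

If $\lambda(m\cdot x)$ were a nonzero constant, then $\lambda$ would belong to $\mathbb C(w)$. Hence $\Lambda'=\Lambda$, and both parts follow. ∎

Put $N=s2^s$. Call an admissible point *consistent* if
$$m\cdot x=0\ \Longrightarrow\ y^m=1\qquad\text{for all }m\in\mathbb Z^k\text{ with }\|m\|_\infty\le N.$$
The lattice $\Lambda$ may need generators far longer than $N$. The next lemma shows that they cause no harm.

**Lemma 3.3** If $V_s$ vanishes identically on the trajectory through some consistent point, then $\Pi$ is null.

*Proof.* Let $\Lambda$ be the lattice of this trajectory, and let $\Lambda_l$ consist of its vectors supported on the first $l$ coordinates.

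*Claim.* Let $R\in\mathbb C[Y_1,\dots,Y_l]$ have degree at most $N$ and vanish on the trajectory. Then $R(y^*)=0$ for every $y^*\in(\mathbb C\setminus\{0\})^k$ such that $(y^*)^m=1$ for all $m\in\Lambda_l$.

To see this, group the terms $r_aY^a$ of $R$ by cosets of $\Lambda$. Two exponents in one group differ by some $m\in\Lambda_l$ with $\|m\|_\infty\le N$. The function $y^m$ is constant on the trajectory, and by consistency this constant is 1. So all the monomials in a group agree on the trajectory. By Lemma 3.2, the coefficients in each group sum to zero. The monomials in a group also agree at $y^*$, which proves the Claim.

Now let $\Pi$ be defined at $\lambda^*$, and let $x^*,y^*$ come from the true computation there. We show by induction on $l$ that $(y^*)^m=1$ for all $m\in\Lambda_l$. The case $l=0$ is trivial. For $m\in\Lambda_l$, consider
$$R=\sum_{j\le l}m_jP_j\prod_{i\le l,\ i\ne j}Q_i .$$
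This polynomial vanishes on the trajectory and involves only $Y_1,\dots,Y_{l-1}$. Its degree is at most $N$, however large $m$ is. The Claim and the induction hypothesis give $R(y^*)=0$. Therefore $m\cdot x^*=0$, and $(y^*)^m=e^{\lambda^*(m\cdot x^*)}=1$.

Finally, the Claim applied to the numerator of $v_s$ gives $v_s(\lambda^*)=0$. ∎

### 3.2 Small Values Are Rare

**Lemma 3.4** There is an integer $c$ such that the following holds with $D=D(s)=2^{cs^3}$. Let a program of length at most $s$ be $H$-bounded at $\lambda_0\in[1,2]$. Let $v$ be its output, and put $I=\{\lambda\in[1,2]:|\lambda-\lambda_0|\le H^{-D}\}$.

1. The program is defined on $I$, and $|v'|\le H^D$ there.
2. Suppose that the program is not null, and let $0<\delta\le1$. Any set of points of $I$ at mutual distances at least $\delta$, all satisfying $|v|\le(\delta/H)^D$, has at most $D$ elements.

*Proof.* Both statements become weaker as $D$ grows, so we may assume that the length is $s$. All implied constants below are absolute.

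Theorem 2.3, with $n=s+1$, $p=s$, and $q=2s$, gives a multiplicity bound $\mu\le2^{O(s^2)}$. Let $g_j=\xi^jV_s$. This is the $j$th derivative of $V_s$ along any trajectory. For $j\le\mu+1$, it has degree $2^{O(s^2)}$, and the moduli of its coefficients sum to at most $2^{2^{O(s^2)}}$.

On the region $\lambda\in[1,2]$, $|V_j|\le2H$, these polynomials and the $\xi_j$ are therefore bounded by some $M=H^{2^{O(s^2)}}$. The trajectory starting on the true computation at $\lambda_0$ stays in this region for $\lambda\in[1,2]$ with $|\lambda-\lambda_0|\le1/M$. This proves part 1 for large $c$.

For part 2, write $m=m^+-m^-$, where $m^+$ and $m^-$ are the positive and negative parts of $m$. Let $K$ be the set of admissible points satisfying
$$\lambda\in[1,2],\qquad |V_j|\le H,\qquad |y_l|\ge1/H,$$
together with
$$|y^{m^+}-y^{m^-}|\le7H^{sN}\,|m\cdot x|\qquad\text{for all }\|m\|_\infty\le N. \tag{1}$$
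The set $K$ is compact, and all its points are consistent.

The true computation at $\lambda_0$ belongs to $K$. Indeed, if $|m\cdot x|\le1$, the left side of (1) is
$$|y^{m^-}|\,|e^{\lambda_0(m\cdot x)}-1|\le H^{sN}(e^2-1)|m\cdot x|.$$
If $|m\cdot x|>1$, it suffices to note that the left side is at most $2H^{sN}$.

Put $\Phi=\sum_{j=0}^{\mu}|g_j|^2$. If $\Phi$ vanished at a point of $K$, then $V_s$ would vanish identically on the trajectory through that point, by the choice of $\mu$. By Lemma 3.3 the program would be null. Hence $\Phi>0$ on $K$.

Square the inequalities between moduli and separate real and imaginary parts. Then $K$ is defined in $\mathbb R^{2s+1}$ by $2^{O(s^2)}$ integer polynomials. These polynomials and $\Phi$ have degree $2^{O(s^2)}$ and coefficients at most $H^{2^{O(s^2)}}$. Theorem 2.4 gives
$$\Phi\ge H^{-2^{O(s^3)}}\quad\text{on }K.$$

Consequently there is a $j\le\mu$ such that the real or the imaginary part $F$ of $v$ satisfies $|F^{(j)}(\lambda_0)|\ge2\eta$, where $\eta=H^{-2^{O(s^3)}}$. For large $c$ we have $H^{-D}\le\eta/M$, so $|F^{(j)}|\ge\eta$ throughout $I$.

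Suppose that $|F|\le\varepsilon=(\delta/H)^D$ at $j+1$ points of $I$ at mutual distances at least $\delta$. The divided difference of $F$ at these points has modulus at most $(j+1)\varepsilon\delta^{-j}$. It also equals $F^{(j)}(\theta)/j!$ for some $\theta\in I$. Taking $D\ge\mu$, we obtain $\eta\le(\mu+1)!\,H^{-D}$, which is false for large $c$. So there are at most $j\le D$ such points. ∎

From now on $c$ is also taken large enough for the counts of programs below.

*Proof of Theorem 3.1.* Fix $s$, $H$, and an integer $A\ge1$. Put $D=D(s)$ and $\delta=H^{-AD}$. Let $E(A,s,H)$ be the set of gains at which some non-null program of length $s$ is $H$-bounded and has output of modulus at most $(\delta/H)^D$.

At most $(9H^2+4s^2)^s\le H^D$ programs of length $s$ have all their constants bounded by $H$. Divide $[1,2]$ into $H^D$ equal intervals. By Lemma 3.4, the gains contributed by one program in one interval can be covered by $D$ intervals of length $2\delta$. So $H^{3D}$ such intervals cover $E(A,s,H)$.

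Let $E=\bigcap_A\bigcup_{s,H}E(A,s,H)$. For every $d>0$,
$$\sum_{s\ge1}\sum_{H\ge2}H^{3D(s)}\big(2H^{-AD(s)}\big)^d\longrightarrow0\qquad(A\to\infty).$$
Hence $E$ has Hausdorff dimension zero. If $\lambda\notin E$, there is an $A$ for which all the outputs in question have modulus greater than $(\delta/H)^D\ge H^{-(A+1)D^2}$. Take $C=A+1$ and $c_0=2c$. ∎

**Notes:**

1. Repeated squaring of $1/H$ gives $H^{-2^{s-2}}$. A doubly exponential dependence on $s$ is therefore necessary.
2. The exceptional set cannot be empty. If $e^\lambda$ is a Liouville number, the programs computing $qe^\lambda-p$ have fixed length and violate every bound polynomial in $H$.

## 4 Periodic Networks

We now turn to the networks for which [7] announced second-class power.

**Theorem 4.1**

1. For every gain $\lambda$, PSPACE $\subseteq$ TRIG$(\lambda)$.
2. For every $\lambda\notin E$, TRIG$(\lambda)\subseteq$ PSPACE$^\lambda$.
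3. Every nondegenerate subinterval of $[1,2]$ contains a polynomial-time computable $\lambda$ with TRIG$(\lambda)=$ PSPACE.

Part 1 is essentially due to [7]. We include a proof because the construction there uses real constants that depend on the activation.

A *trigonometric program* uses the constant 1, addition, subtraction, multiplication, reciprocals, $\sin_\lambda$, and $\cos_\lambda$. Euler's formulas turn one of length $t$ into a program of length at most $10t$. The latter is $H$-bounded whenever the original values have modulus at most $H$, for $H\ge2$.

Call $\lambda$ *tame* if there is a polynomial $p$ such that every non-null trigonometric program of length $t$ defined at $\lambda$ has output of modulus between $2^{-2^{p(t)}}$ and $2^{2^{p(t)}}$.

**Lemma 4.2** Every $\lambda\notin E$ is tame.

*Proof.* Suppose that the nonzero outputs of programs of length at most $t$ have modulus in $[1/H_t,H_t]$, where $H_t\geq2$. Then all values of a defined program of length $t+1$ have modulus at most $H_t^2$. By Theorem 3.1 we may take
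$$\log H_{t+1}=2C\,2^{c_0(10t+10)^3}\log H_t.$$
This gives $\log\log H_t=O(t^4)$. ∎

**Lemma 4.3** Let a trigonometric program of length $t$ be defined at $\lambda$, with all values of modulus at most $2^L$, where $L\ge1$. There is a procedure that approximates its output within $2^{-q}$, using $O(tL+q)$ digits of $\lambda$. It can be run in time polynomial in $t,L,q$. Any bit of the same approximation can also be obtained in space polynomial in $t,\log L,\log q$.

*Proof.* Every divisor has modulus at least $2^{-L}$, since its reciprocal is a value. While errors stay below $2^{-L-1}$, each instruction magnifies them by at most $2^{O(L)}$. Fixed-point arithmetic with $r=q+O(tL)$ bits therefore suffices.

Iterated addition, iterated multiplication, and division are computable in logarithmic space [8]. So are the required approximations of sine and cosine: compute $\pi$ by Machin's series, reduce the argument, and sum the Taylor series. Each instruction is thus a logarithmic-space function on strings of length $O(r)$. Storing intermediate results gives the time bound. Recomputing their bits on demand gives the space bound. ∎

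*Proof of Theorem 4.1.*

**Part 1.** By [4] and [7, Theorem 5.4], every PSPACE language is accepted in polynomial time by a rational network with division and fractional part. Store its states as numerators and denominators. This gives a register machine on integers, with integer division, that runs in polynomial time $T$. Its integers are bounded by some $U=2^{2^{O(T)}}$.

We simulate this machine approximately. Call a quantity *available* if, for every polynomial $q$, it can be computed within $2^{-2^{q(T)}}$ in polynomial time. The gain is available, because $\sin(\lambda\delta)/\delta=\lambda+O(\delta^2)$ and tiny numbers $\delta$ are obtained by squaring. The number $\pi$ is available by Proposition 2.1. Using $\sin_\lambda$, the values $\sin2\pi z$ and $\cos2\pi z$ are then available for $|z|\le U+2$.

Suppose that integers $a$ and $b\ge1$ are known as $\tilde a,\tilde b$, with errors at most $U^{-3}/100$. Then $x=(\tilde a+\frac12)/\tilde b$ has the same integer part as $a/b$. It is at distance at least $1/(4U)$ from every integer.

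One of the numbers $z=x-j/16$, for $0\le j<16$, has $\cos2\pi z>0.98$. So we can find one with $\cos2\pi z>0.95$. Its nearest integer $n$ satisfies $|n-x|<1$, and $e=2\pi(z-n)$ satisfies $|e|<1/3$. The iteration
$$z:=z-\frac{\sin2\pi z}{2\pi}$$
replaces $e$ by $e-\sin e$, whose modulus is at most $|e|^3/6$. Thus $n$ is available. Subtracting 1 when $n>x$ gives $\lfloor a/b\rfloor$.

The other arithmetic operations magnify errors by at most $3U$, and integers can be compared with margin $1/2$. It suffices to perform every integer division within $(3U)^{-T}U^{-3}/100$, which takes polynomial time.

**Part 2.** We prove the inclusion for every tame $\lambda$. Once the branch taken by each $\sigma$ and $\sigma_H$ is known, $T$ steps of a network are described by a trigonometric program of length $O(T)$. The simulator builds this program one step at a time.

To find the next branches it needs the signs of $\nu$ and $\nu-1$, for each net value $\nu$. By tameness these quantities are zero or have modulus at least $2^{-L}$, where $\log L$ is polynomial in $T$. An approximation within $2^{-L-2}$ therefore determines the sign exactly. Lemma 4.3 supplies it in polynomial space.

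**Part 3.** We construct nested intervals $I_t=[a_t,a_t+2^{-L_t}]$, with $a_t$ a multiple of $2^{-L_t}$. Choose $I_0$ inside the prescribed interval, with $L_0\ge1$. We maintain the following invariant.

> Each trigonometric program of length at most $t$ is defined either everywhere or nowhere on $I_t$. If it is defined and not null, its output has modulus in $[2^{-L_t},2^{L_t}]$ throughout $I_t$.

Given $I_t$, put
$$D=D(10t+10),\qquad H=2^{2L_t},\qquad\delta=H^{-2D},\qquad\varepsilon=(\delta/H)^D.$$
There are at most $D$ trigonometric programs of length $t+1$. By the invariant, each is either undefined throughout $I_t$ or $H$-bounded throughout $I_t$. We can tell which by evaluating its proper prefixes in order at $a_t$, within $2^{-L_t-2}$. Discard the undefined ones.

Consider the candidates $a_t+j\delta$, for $0\le j\le D^2$. Since $(D^2+1)\delta\le H^{-D}$, they lie in the left half of $I_t$ and in the interval of Lemma 3.4 around $a_t$. The same holds for the interval of length $\delta$ following each candidate.

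Evaluate each program at each candidate within $\varepsilon/4$, by the procedure of Lemma 4.3. Call the program *small* there if the result has modulus at most $\varepsilon/2$. A null program is small at all $D^2+1$ candidates. By Lemma 3.4, a non-null program is small at no more than $D$ of them. So we can recognize the null programs, and there is a candidate at which no other program is small. Let $j_t$ be the least index of such a candidate, and set
$$a_{t+1}=a_t+j_t\delta,\qquad L_{t+1}=10D^2L_t.$$

Every non-null output has modulus greater than $\varepsilon/4$ at $a_{t+1}$. Its derivative is bounded by $H^D$, and $2^{-L_{t+1}}\le\varepsilon H^{-D}/8$. Its modulus on $I_{t+1}$ is therefore at least $\varepsilon/8\ge2^{-L_{t+1}}$. The invariant is preserved.

Let $\lambda$ be the common point of the intervals. It is tame, because $\log L_t=O(t^4)$. Its first $L_t$ fractional digits are those of $a_t$. Its expansion thus consists of $a_0$ followed by the numerals $j_0,j_1,\dots$ at known positions, with zeros in between.

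Each $j_t$ has $O((t+1)^3)$ bits and can be found from its predecessors in space polynomial in $t$. Hence the digit oracle for $\lambda$ is in PSPACE. Parts 1 and 2 give TRIG$(\lambda)=$ PSPACE.

The same search runs in time polynomial in $L_{t+1}$. For $t\ge1$ we have $L_t\ge D(10t)$ and $D(10t+10)\le D(10t)^8$, so $L_{t+1}\le L_t^{O(1)}$. To obtain $n$ digits, stop at the first $t$ with $L_t\ge n$. This takes time polynomial in $n$. ∎

For tame gains, the list of activations in part 1 can be shortened. The proof uses only the sine among the trigonometric functions. Thresholds can be removed as in [7]: we have $\sigma_H(\nu)=1-\sigma(-\nu/\varepsilon)$ whenever $\varepsilon>0$ is below the modulus of every nonzero net value.

The tangent can also replace the sine, by the half-angle formula, because no pole is ever met. Indeed, if $\cos(\lambda x)=0$ for a computed $x$, the program computing this cosine is null. Then $\lambda x(\lambda)$ is locally a nonzero constant, contrary to Lemma 3.2.

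**Corollary 4.4** For a dense set of polynomial-time computable gains, the networks $(\{\mathbb Q\text{-poly, division}\},\{\sigma,\sin_\lambda\})$ accept exactly PSPACE in polynomial time. The same holds with $\tan_\lambda$ in place of $\sin_\lambda$.

## 5 Sigmoidal Networks

Without division, the activations of a SIG network only see bounded arguments. In this case the transcendental neurons can be removed altogether. As usual, "/poly" denotes advice of polynomial length that depends only on the length of the input.

**Theorem 5.1** For almost every gain $\lambda$,
$$\mathrm{SIG}(\lambda)/\mathrm{poly}=\mathrm{ARITH}/\mathrm{poly}.$$
In particular, $\mathrm{SIG}(\lambda)\subseteq\mathrm P^{\mathrm{PosSLP}}/\mathrm{poly}\subseteq\mathrm{CH}/\mathrm{poly}$.

*Proof.* It suffices to show that SIG$(\lambda)\subseteq$ ARITH/poly. Let $\lambda\notin E$, and fix a network running in polynomial time $T$. Its states lie in $[-1,1]$, so its net values lie in a fixed interval. Once the branches are fixed, each net value is the output of a program of length $O(T)$ that is $H$-bounded for a constant $H$. By Theorem 3.1, every nonzero net value has modulus at least some $\varepsilon=2^{-2^{O(T^3)}}$.

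We first simulate the network by a register machine that has $\lambda$ as a constant. It approximates the transcendental activations by Proposition 2.1. It replaces $\sigma_H(\nu)$ by $\sigma_H(\tilde\nu+\varepsilon/2)$, where $\tilde\nu$ is the computed net value.

All thresholds are correct as long as errors stay below $\varepsilon/2$. The other operations are Lipschitz on the relevant intervals, so errors grow by a constant factor per step. Accuracy $\varepsilon2^{-O(T)}$ in each activation therefore suffices, and the machine runs in polynomial time $\tau(n)$.

We remove the constant by a standard argument; compare [1]. Over all inputs of length $n$ and all branches, the tests and divisors of the machine are determined by $2^{O(n+\tau)}$ integer polynomials in $\lambda$, each of degree $2^{O(\tau)}$. The nonzero ones have $2^{O(n+\tau)}$ real roots in total.

For a suitable polynomial $q$, the set of points within $2^{-q(n)}$ of these roots has measure at most $2^{-n}$. By the Borel–Cantelli lemma, almost every $\lambda$ avoids this set for all large $n$. Its first $q(n)$ fractional digits then produce the same branches as $\lambda$, and they serve as advice. The finitely many remaining lengths are handled by a table. There are only countably many machines, so one null set of gains covers them all. ∎

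The bound PosSLP $\in\mathrm{BPP}^{\mathrm{PP}}$ in the recent preprint [14] improves the last class to $\mathrm P^{\mathrm{PP}}/\mathrm{poly}$.

Corollary 5.8 of [7] also lists sine networks with thresholds and without division among the second-class machines. With rational weights, and for almost every gain, Theorem 5.1 shows that this would imply PSPACE $\subseteq$ CH/poly. In Section 4 we relied only on the simulation of [7] that uses division.

## 6 Other Analytic Sigmoids

One might expect the conclusion of Theorem 5.1 for any sufficiently smooth and efficiently computable sigmoid. The next theorem shows that this would imply EXP $\subseteq$ CH/poly. Since P $\ne$ EXP, it also gives an unconditional example in which discontinuities increase the power of networks with rational weights.

**Theorem 6.1** There is an increasing, Lipschitz, real-analytic function $f:\mathbb R\to(0,1)$, computable in polynomial time on bounded intervals, such that in polynomial time:

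1. networks $(\mathbb Q\text{-poly},\{\sigma,f\})$ accept exactly P;
2. networks $(\mathbb Q\text{-poly},\{\sigma,\sigma_H,f\})$ accept every language in EXP.

*Proof.* Let $A$ be an EXP-complete language decidable in time $O(2^n)$. We store its strings of length $n$ in a separate set of Fourier frequencies, chosen so that a short average isolates them.

Put $N_n=2^{n+3}$. For $n\ge1$, let $a_n$ be the least positive integer with $a_n\not\equiv\pm a_m\pmod{N_m}$ for all $m<n$. These conditions exclude at most $3n/4+2(n-1)$ of the integers $1,\dots,3n$. Hence $a_n\le3n$.

Write $\mathbf e(x)=e^{2\pi ix}$. Let $G_n$ be the polynomial of degree less than $2^n$ whose value at $\mathbf e(w/2^n)$ is 1 if the $n$-bit string $w$ belongs to $A$, and 0 otherwise. Its coefficients have modulus at most 1. With $\varepsilon_n=2^{-16^{n+1}}$, define for real $x$
$$h(x)=\sum_{n\ge1}\varepsilon_n\,\mathrm{Re}\big[\mathbf e(a_nx)\,G_n(\mathbf e(N_nx))\big],\qquad f(x)=\ell(x)+e^{-x^2}h(x).$$

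The $n$th term has frequencies of modulus at most $2^{2n+4}$. So $h$ extends to an entire function, and $|h|,|h'|<2^{-200}$ on $\mathbb R$. Since $\ell'(x)\ge e^{-|x|}/4$, the function $f$ is increasing. It is Lipschitz and has limits 0 and 1. Accuracy $2^{-p}$ requires only the terms with $16^n=O(p)$, so $f$ is computable in polynomial time.

Without thresholds, a network has bounded states and a Lipschitz update. Linear precision then suffices, and its language is in P. The converse inclusion is in [18]. This proves part 1.

For part 2, let $w$ have length $n$. Let $M$ be the least power of two exceeding $6n$, so that $M$ divides $N_n$. Put
$$x_j=\frac{w}{2^nN_n}+\frac jM,\qquad S=\frac1M\sum_{j=0}^{M-1}h(x_j)\,\mathbf e(-a_nx_j).$$
This average removes all frequencies that are not congruent to $a_n$ modulo $M$.

A frequency of a term $m<n$ could survive only if $a_n\equiv\pm a_m\pmod{\min(N_m,M)}$. When $N_m\le M$, the choice of $a_n$ excludes this. Otherwise it is excluded because $a_n\ne a_m$ and $0<a_n+a_m<M$. In the $n$th term exactly the positive frequencies survive, since $0<2a_n<M$. The later terms contribute less than $\varepsilon_n/100$. Therefore $2S/\varepsilon_n$ is within $1/50$ of the membership bit of $w$.

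The $x_j$ are dyadic numbers in $[0,1]$ with $O(n)$ bits. A network can form each of them exactly in a neuron, apply $f$, and load the result into a register. Using $h(x)=e^{x^2}(f(x)-\ell(x))$ and Proposition 2.1, it computes $S$ within $\varepsilon_n/100$ in polynomial time. It thus decides $A$, and by polynomial-time reductions every language in EXP. ∎

## 7 Conclusions

For almost every gain, exact tests on sine and sigmoid values need only exponential precision, as they do for rational arithmetic. This places periodic networks in polynomial space relative to the gain, with exactly PSPACE for a dense set of efficiently computable gains. It also reduces logistic networks with thresholds to arithmetic networks with advice.

Our method varies the gain, so it says nothing about a prescribed value such as $\lambda=1$. It does not cover arbitrary real weights. Nor does it cover logarithms to the base $e^\lambda$, which would let a program compute $2^x$ and so remove the dependence on the gain. Deciding whether $\lambda=1$ is tame remains the main open problem.
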